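# Fully Dynamic Diffusion Conductance and Local Clustering in Unweighted Hypergraphs with Polylogarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering in an unweighted hypergraph of size at most $N$ whose hyperedges arrive and leave. Clusters are measured by their diffusion conductance, the isoperimetric quantity associated with the averaging diffusion. We give a randomized data structure that processes a hyperedge $e$ in amortized time $|e|N^{o(1)}$ against an adaptive adversary. It implicitly maintains a cut whose diffusion conductance is within a factor $\log^{1+o(1)}N$ of the minimum. It also answers seed queries in polylogarithmic time. For every set of diffusion conductance at most $\phi\ge 1/N$ and at most half the total volume, most seeds in the set receive a cluster that lies mostly inside it and has diffusion conductance at most $\phi\log^{2+o(1)}N$. For the usual hypergraph conductance, both ratios grow by a factor of at most half the largest hyperedge size. The results are new for 2-graphs as well. There, the previous algorithms known to us either lose a factor $2^{\log^{\Omega(1)}N}$ or need polynomial update time.

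## 1 INTRODUCTION

The hypergraphs on which clustering is run rarely stand still. A new paper adds a hyperedge to a co-authorship network, and a deleted thread removes one from a discussion forum. A recommendation service on such data must produce a cohesive cluster around whichever vertex is queried next, and it cannot afford to start afresh after every change.

Kamal and Bagchi [17] developed local clustering of static hypergraphs from the averaging diffusion, and closed by proposing the dynamic case. The direct route is to repair a personalized PageRank vector after each update, as is done for 2-graphs [26]. Such a vector serves one seed at one scale. We ask for a single structure that serves all seeds and all values of the conductance.

Two obstacles stand in the way. First, fast dynamic cut algorithms repeatedly replace the graph by a smaller one, and each replacement distorts cuts by at least a logarithmic factor [14, 15]. Subpolynomial update time needs an unbounded number of levels, so the total distortion exceeds every power of $\log N$. We reduce the distortion per level to $(\log\log N)^{O(1)}$. Either a cluster can be broken into much smaller pieces at an affordable cost, or it is governed by a few well-connected cores. In the second case we approximate cuts with a loss that depends only on the number of cores.

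Second, an expander decomposition cuts few edges only on average. It may destroy a small community entirely, which is fatal for the seeds in that community. We maintain a decomposition that cuts few edges inside *every* set with a small boundary. It is obtained by a local search whose moves are found by our dynamic cut algorithm.

We prove the following for unweighted hypergraphs. All guarantees hold with high probability, and all update times are amortized.

- We give a decomposition into clusters whose contraction distorts cuts by only $(\log\log N)^{O(1)}$ (Theorem 4.1), and turn it into a dynamic test for sparse cuts (Theorem 4.4).
- We maintain a $\log^{1+o(1)}N$-approximate minimum diffusion conductance cut with update time $|e|N^{o(1)}$ (Theorem 5.1).
- With the same update time, we answer local clustering queries with a loss of $\log^{2+o(1)}N$ in diffusion conductance. The guarantee covers most seeds of every target set of at most half the total volume (Theorem 5.2).

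The results are asymptotic, and we report no experiments.

## 2 RELATED WORK

*Local clustering.* PageRank and evolving sets find, from most seeds in a set of conductance $\phi$, a set of conductance $O(\sqrt{\phi\log N})$ and comparable or smaller volume [2, 3]. Hypergraph versions use non-linear PageRank [25], flow diffusion [9, 12] or the averaging diffusion [17]. Diffusion conductance was introduced in [18]. These algorithms are static. Our guarantee is linear in $\phi$, but it relies on a maintained structure, whereas they need no preprocessing.

*Dynamic cuts.* The expander hierarchy of Goranci, Räcke, Saranurak and Tan [15] maintains conductance deterministically with subpolynomial update time and ratio $2^{O(\log^cN)}$, for a constant $c<1$. The hierarchy was extended to capacitated graphs in [7]. Building on [10], Goranci, Henzinger, Kiss, Momeni and Zöcklein [14] approximate sparsest cut within $\widetilde O(\log N)^{L+1}$ with update time $N^{2/(L+1)}\log^{O(L)}N$, against an oblivious adversary. They allow capacities, which we do not. Laenen and Sun [20] maintain spectral clusterings under insertions, assuming a cluster structure.

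*Techniques that we build on.* Our hierarchy follows the plan of [15]: contract boundary-linked clusters and repair them by the pruning of Saranurak and Wang [22]. We implement pruning by local load balancing, as in [6, 23]. Chuzhoy [11] used contraction of well-linked clusters to obtain static vertex sparsifiers of constant quality. Arora, Ge and Sinop [4] showed that sparsest cut becomes easier when small sets expand well, which is the intuition behind our use of cores. The sparsity condition in our local search is a cut form of a routing condition of Li, Rao and Wang [21]. Dividing a spanning forest into blocks goes back to Frederickson [13].

## 3 PRELIMINARIES

### 3.1 Definitions

Let $H=(V,E)$ be an unweighted hypergraph. As in [17], $d(v)$ is the degree of $v$, $\mathrm{vol}(S)=\sum_{v\in S}d(v)$, $\Delta(H)=\mathrm{vol}(V)$, and $\kappa(H)$ is the largest hyperedge size. The set $\partial(S)$ consists of the hyperedges meeting both $S$ and $V\setminus S$. When $m(S)=\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}$ is positive, the *conductance* and *diffusion conductance* of $S$ are

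$$\phi(S)=\frac{|\partial(S)|}{m(S)},\qquad \hat\phi(S)=\frac1{m(S)}\sum_{e\in\partial(S)}\frac{|e\cap S|\,|e\setminus S|}{|e|-1}.$$

Let $\hat\phi_H=\min_S\hat\phi(S)$. Up to a factor of two, $\hat\phi(S)$ is the fraction of the stationary mass of the smaller side that crosses the cut in one step of the averaging diffusion. We have [18]

$$\phi(S)\le\hat\phi(S)\le\tfrac12\kappa(H)\,\phi(S),\tag{1}$$

and the two quantities coincide when $\kappa(H)\le3$.

*The dynamic model.* Initially $E$ is empty. There are at most $\mathrm{poly}(N)$ insertions and deletions, where $N$ is a known, sufficiently large bound on $|V|+\Delta(H)$. Amortized bounds allow an additive $N^{1+o(1)}$ in the total time. We use randomness only inside static subroutines, with fresh bits for each call. A union bound over the calls therefore gives all our guarantees with high probability, even against an adversary who sees the whole state.

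*The incidence graph.* The 2-graph $G_H$ has a node for each vertex and each hyperedge, and joins $v$ to $e$ when $v\in e$. Hyperedge nodes are drawn from a pool of $N$ spare nodes, so a hyperedge update consists of $|e|$ edge updates. Among node sets $X$ with $X\cap V=S$, the least number of edges leaving $X$ is

$$c(S)=\sum_{e}\min\{|e\cap S|,|e\setminus S|\}\le m(S).$$

Comparing term by term gives $c(S)/2\le\hat\phi(S)\,m(S)\le c(S)$.

### 3.2 Linked sets

In the rest of this section and in Sections 4 and 6, $G$ is a loopless unweighted multigraph with vertex set $V$ and $O(N)$ vertices and edges. We write $e(S,T)$ for the number of edges between $S$ and $T$, and $\mathrm{out}(S)=e(S,V\setminus S)$. A *weight* is a function $\nu:V\to[0,\mathrm{poly}(N)]$, extended additively to sets.

A set $A$ is *$q$-linked* for $\nu$ if

$$\min\{\nu(S),\nu(A\setminus S)\}\le q\,e(S,A\setminus S)\quad\text{for all }S\subseteq A.$$

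It is *weakly $q$-linked* if $\nu(S)\le q\,\mathrm{out}(S)$ whenever $S\subseteq A$ and $\nu(S)\le\nu(A)/2$. For a cluster $C$ and $v\in C$, put $\nu_C(v)=\nu(v)+e(v,V\setminus C)$. Finally, summing over the connected components $K$ of $G$, put

$$\mathrm{sep}_\nu(S)=\sum_K\min\{\nu(S\cap K),\nu(K\setminus S)\}.$$

**Table 1. Parameters**

| Symbol | Value | Role |
|---|---|---|
| $J$ | $\lceil\sqrt{\log\log N}\rceil$ | Index of the top level |
| $\delta$ | $1/J^2$ | Exponent of boundary growth |
| $\varepsilon$ | Largest power of two at most $N^{-2/J}$ | Unit of weight |
| $h$ | $\lceil(\log\log N)^3\rceil$ | Number of rounds in the search for cores |

The quantities $1/\varepsilon$, $2^h$ and $N^{\delta J}$ are $N^{o(1)}$. Both $N^\delta$ and $2^{\delta h}$ exceed every fixed power of $\log N$. Also $h\ge4/\delta$ and $h^{O(J)}=\log^{o(1)}N$.

A weight is *admissible* if each $\nu(v)$ is a positive multiple of $\varepsilon$ and is at least $\varepsilon\deg(v)$.

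### 3.3 Static tools

Adding loops until each $v$ has degree $\nu(v)/\varepsilon$ turns conductance $\varepsilon$ into 1-linkedness for an admissible $\nu$. We state (T2) and (T3) in this translated form. As in their recursive use in the cited papers, logarithms and failure probabilities refer to $N$.

**(T1)** Maximum flows and minimum cuts with polynomially bounded integer capacities can be computed in almost-linear time [8]. So can the endpoints and values of a path decomposition [24].

**(T2)** [22] For admissible $\nu$, in time $\nu(V)N^{o(1)}$ one can partition $V$ into 1-linked pieces with $O(\nu(V)\log^3N)$ edges between pieces.

**(T3)** [1] There is $\gamma=O(\log N)$, with $\gamma\ge4$, such that the following holds. For admissible $\nu$, in time $\nu(V)N^{o(1)}$ one can find a possibly empty set $R$ with $\nu(R)\le\nu(V)/2$ and $\mathrm{out}(R)\le\gamma\nu(R)$. Moreover, either $\nu(R)\ge\nu(V)/\gamma$, or $V\setminus R$ is weakly 1-linked.

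**(T4)** The cut-matching game [19]. For even $p$, a player running in time $\mathrm{poly}(p,\log N)$ can present $O(\log^2p)$ successive bisections of $\{1,\dots,p\}$ with the following property. Whichever fractional perfect matchings across them are returned, their sum $M$ satisfies $M(I,I^c)\ge\frac12\min\{|I|,|I^c|\}$ for all $I$. Section 6 recalls the argument in this fractional form.

**(T5)** [16] A spanning forest, its Euler tours and its components can be maintained with polylogarithmic amortized update time. Each update changes at most two forest edges.

**Lemma 3.1.** *If $G$ is connected and has $m\ge1$ edges, the set $R$ of (T3) can be found in time $mN^{o(1)}$. If some vertex $z$ has $\nu(z)>\nu(V)/2$, we can also ensure $z\notin R$ and $\mathrm{out}(R)\le\nu(R)$.*

*Proof.* If $z$ exists, use a minimum cut to maximize $\nu(R)-\mathrm{out}(R)$ over sets avoiding $z$. The maximum is nonnegative. Every $S\subseteq V\setminus R$ avoiding $z$ satisfies $\nu(S)\le\mathrm{out}(R\cup S)-\mathrm{out}(R)\le\mathrm{out}(S)$, so $V\setminus R$ is weakly 1-linked.

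Otherwise, a greedy choice gives $R$ with $\nu(V)/4\le\nu(R)\le\nu(V)/2$. This set suffices if $\nu(V)\ge4m$. If $\nu(V)<4m$, apply (T3). □

## 4 A DYNAMIC TEST FOR SPARSE CUTS

### 4.1 Decomposition, pruning and contraction

The following theorem is the source of the small loss per level.

**Theorem 4.1.** *For admissible $\nu$, in time $\nu(V)N^{o(1)}$ one can partition $V$ into clusters $C$, each $q$-linked for $\nu_C$, where $q=O(h^3)$ and*

$$\sum_C\nu_C(C)\le|V|^\delta\,\nu(V).$$

The next lemma repairs a cluster as the graph changes. It bounds the *sum* of the boundaries of the removed pieces, which is what lets us stack levels.

**Lemma 4.2.** *Let $A$ be weakly $q$-linked for an admissible $\nu_0$, where $1\le q\le N^{o(1)}$. Call the edges of $G[A]$ live, and set $b(v)=e(v,V\setminus A)$ for $v\in A$. An operation either adds one to some $b(v)$, or deletes a live edge and adds one to $b$ at both ends.*

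*There is a deterministic algorithm that removes pieces $P$ from $A$, initially and after each operation. A removal adds one to $b(v)$ for each live edge from $v\in A\setminus P$ to $P$, and edges meeting $P$ cease to be live. Let $T$ be the initial value of $b(A)$ plus the number of operations. Then:*

1. *After each round of removals, $A$ is $11q$-linked for $\nu_0+b$ using live edges only.*
2. *The sum of $\nu_0(P)+b(P)+e_{\rm live}(P,A\setminus P)$ over the pieces, each evaluated at its removal, is $O(qT)$.*
3. *The total time is $(|A|+|E(G[A])|+T)N^{o(1)}$, where $A$ is the initial set.*

Both proofs are in Section 6. *Contracting* a partition merges each cluster into one vertex, adds up its weights and discards loops.

**Lemma 4.3.** *Suppose each cluster $C$ is connected and $q$-linked for $\mu_C$. If $\mathrm{sep}_\mu\le\rho\cdot\mathrm{out}$ on all sets of the contracted graph, then $\mathrm{sep}_\mu\le((1+q)(1+\rho)-1)\cdot\mathrm{out}$ on all sets of $G$.*

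*Proof.* Round $S$ to a union $S'$ of clusters by moving the $\mu_C$-lighter side of each $C$ across the cut. The moved vertices have total $\mu_C$-weight at most $q\,\mathrm{out}(S)$. This weight counts both $\mu$ and the ends of edges between clusters. Hence $\mathrm{out}(S')\le(1+q)\,\mathrm{out}(S)$ and $\mathrm{sep}_\mu(S)\le\mathrm{sep}_\mu(S')+q\,\mathrm{out}(S)$. Contraction of connected clusters preserves components, so the hypothesis applies to $S'$. □

### 4.2 The data structure

A *unit update* inserts an edge, deletes an edge, or changes one weight by at most 1.

**Theorem 4.4.** *For some $1\le\rho\le\log^{o(1)}N$, a graph $G$ with weight $\mu$ can be maintained under unit updates in amortized time $N^{o(1)}$, with an operation* Check *that does one of the following.*

(a) *It correctly reports that $\mathrm{sep}_\mu(S)\le\rho\,\mathrm{out}(S)$ for all $S$, in amortized time $N^{o(1)}$.*

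(b) *It returns a set $R$ with $0<\mathrm{out}(R)\le2\gamma\,\mathrm{sep}_\mu(R)$, in amortized time $\mathrm{sep}_\mu(R)N^{o(1)}$.*

*If $G$ is connected and some vertex $z$ has $\mu(z)\ge\mu(V\setminus\{z\})+N$, then in case (b) we have $z\notin R$ and $\mathrm{out}(R)\le2\mu(R)$.*

*The set $R$ comes with $\mathrm{sep}_\mu(R)$ and the list of edges leaving it. Until the next update, one can test membership in $R$ and list its vertices of positive weight, in polylogarithmic time per vertex.*

The proof is in Section 6.

## 5 CLUSTERING OF DYNAMIC HYPERGRAPHS

A *scale* is a power of two $\lambda\in[1/N,1]$. At scale $\lambda$, give $G_H$ the weight $\mu(v)=\lambda d(v)$ on vertices of $H$ and zero on hyperedge nodes. We run all $O(\log N)$ scales side by side.

### 5.1 The conductance of the hypergraph

**Theorem 5.1.** *With amortized update time $|e|N^{o(1)}$, one can maintain a set $S$ with*

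$$\hat\phi(S)\le\hat\phi_H\log^{1+o(1)}N,$$

*whenever $H$ has at least two non-isolated vertices. Membership in $S$ can be tested in polylogarithmic time.*

*Proof.* By (T5), we can output a component whenever two components have positive volume. Assume now that only one does.

Keep the structure of Theorem 4.4 at each scale, with its updates buffered. After a hyperedge update, each scale that is not holding a cut applies its buffer and calls Check. If it receives $R$ with $y=\mathrm{sep}_\mu(R)$, it holds $R\cap V$ for the next $\lfloor y/2\rfloor$ edge updates. These updates, together with the one that triggered the call, pay for it.

While the cut is held, $c(R\cap V)\le2\gamma y+y/2$, and both sides have weight at least $y/2$. Hence $\hat\phi(R\cap V)\le(4\gamma+1)\lambda$.

Output the cut held at the least such scale $\lambda$. If $\lambda/2$ is a scale, it has just reported (a), so $\hat\phi_H\ge\lambda/(4\rho)$. If it is not, then $\hat\phi_H\ge2/N>\lambda$. If no scale holds a cut, then $\hat\phi_H\ge1/(2\rho)$, and any non-isolated vertex serves as $S$. The ratio is $O(\gamma\rho)$ in all cases. □

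### 5.2 The local clustering algorithm: SplitErase

Fix a scale. In the rest of this section, $\mathrm{out}$ refers to $G_H$.

*Tokens.* We first represent $\mu$ by whole edges. Maintain the Euler tours of (T5), and insert $d(v)$ items of weight $\lambda$ at one visit of each $v\in V$. Call a component *light* if its weight is below 1. The tour of a light component forms one block. Every other tour is divided into consecutive blocks of weight between 1 and 3.

Each block places a token on a node that it visits. Let $\tau(X)$ count the tokens in $X$. An edge update changes one item and splits or joins tours at $O(1)$ places. Redividing the adjacent blocks takes polylogarithmic time and changes $O(1)$ tokens.

Each forest edge is traversed twice, so at most $2\,\mathrm{out}(X)$ blocks visit both $X$ and its complement. Consequently

$$\mu(X)\le3\tau(X)+6\,\mathrm{out}(X),\tag{2}$$

and, if $X$ avoids the light components,

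$$\tau(X)\le\mu(X)+2\,\mathrm{out}(X).\tag{3}$$

*The two tests.* We maintain a set $F$ of edges of $G_H$, and write $\deg_F$ for degrees in $F$. Put $\Lambda=3\log_2N$, and let $\Gamma=O(\log^2N)$ be the least power of two that is at least $400\gamma\Lambda$. We use two instances of Theorem 4.4.

- $\mathcal D_1$ stores $G_H-F$ with weight $\omega=\mu+\deg_F/\Gamma$.
- $\mathcal D_2$ stores $G_H$ together with a root $z$ and one edge from $z$ to the location of each token. The root has weight $N^2$, and other nodes have weight $\deg_F/\Gamma$. This graph is connected.

Every change is forwarded to both instances and to a connectivity structure for $G_H-F$.

> **Algorithm 1: SplitErase**
>
> **Require:** An edge update to $G_H$.
>
> 1. Apply the update and repair the tokens. An inserted edge joins $F$, and a deleted edge leaves it.
> 2. If $\mathcal D_1$.Check returns $R$, add to $F$ the edges of $G_H-F$ leaving $R$, and repeat this step. *(Split.)*
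> 3. If $\mathcal D_2$.Check returns $U$, add to $F$ the edges of $G_H$ leaving $U$, remove from $F$ all edges inside $U$, and go to step 2. *(Erase.)*

When the algorithm stops, both tests have reported (a). Thus, with $C$ ranging over the components of $G_H-F$, every node set $X$ satisfies

$$\sum_C\min\{\omega(C\cap X),\omega(C\setminus X)\}\le\rho\,\mathrm{out}(X),\tag{4}$$

$$\deg_F(X)\le\rho\Gamma\,(\mathrm{out}(X)+\tau(X)).\tag{5}$$

*Queries.* A query gives a seed $s$, a target $\phi\in[1/N,1]$ and a tolerance $\theta\in(0,1/4]$. Let $\lambda$ be the least power of two that is at least $2\rho\phi/\theta^2$. If $\lambda>1$, the answer $T_s$ is $\{s\}$. Otherwise we use scale $\lambda$. If the component of $s$ in $G_H$ is light, $T_s$ consists of its vertices in $V$. If not, $T_s$ consists of the vertices of $V$ in the component of $s$ in $G_H-F$.

By (T5), we obtain a handle to $T_s$, its volume, and answers to membership queries in polylogarithmic time.

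### 5.3 Conductance bounds

**Theorem 5.2.** *After every update, the following holds simultaneously for all $\phi\in[1/N,1]$, all $\theta\in(0,1/4]$, and all sets $S$ with $0<\mathrm{vol}(S)\le\Delta(H)/2$ and $\hat\phi(S)\le\phi$. Every seed $s\in S$, outside a subset of volume at most $3\theta\,\mathrm{vol}(S)$, satisfies*

$$\mathrm{vol}(T_s\setminus S)\le\theta\,\mathrm{vol}(T_s\cap S),\qquad\hat\phi(T_s)\le\frac{\phi}{\theta^3}\log^{2+o(1)}N.$$

*Proof.* We have $\lambda\le4\rho\phi/\theta^2$. If $\lambda>1$, the claim follows from $\hat\phi\le1$. Otherwise extend $S$ to a node set $X_0$ with

$$\mathrm{out}(X_0)=c(S)\le2\phi\,\mathrm{vol}(S)\le\theta^2\mu(S)/\rho.$$

A light component contained in $X_0$ gives an answer inside $S$ with no boundary. A light component split by $X_0$ has weight below 1 and contains an edge leaving $X_0$. So the split light components have total weight at most $\theta\mu(S)$, and we discard their seeds. Let $X$ be $X_0$ without the light components. Then $\mathrm{out}(X)\le\mathrm{out}(X_0)$.

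Call a component $C$ of $G_H-F$ *pure* if $\omega(C\setminus X)\le\theta\mu(C\cap X)$. An impure component contributes at least $\theta\mu(C\cap X)$ to (4). Thus the seeds of $X$ in impure components have weight at most $\theta\mu(S)$, and we discard them.

A pure component satisfies $\mathrm{out}(C)\le\deg_F(C)\le\deg_F(C\cap X)+\Gamma\mu(C\cap X)$. By (3) and (5),

$$\sum_{C\text{ pure}}\mathrm{out}(C)\le\rho\Gamma\,(3\,\mathrm{out}(X)+\mu(X))+\Gamma\mu(X)\le5\rho\Gamma\mu(S).$$

Discard the pure components with $\mathrm{out}(C)>5\rho\Gamma\mu(C\cap X)/\theta$. Their seeds have weight at most $\theta\mu(S)$.

For a remaining seed of $X$, purity gives the first inequality. It follows that $\mathrm{vol}(T_s)\le\frac58\Delta(H)$, so $m(T_s)\ge\frac35\mathrm{vol}(T_s)$. Since $c(T_s)\le\mathrm{out}(C)$, we get $\hat\phi(T_s)=O(\rho\Gamma\lambda/\theta)=O(\rho^2\Gamma\phi/\theta^3)$. □

*Remark.* By (1), Theorems 5.1 and 5.2 also hold for the usual conductance, with ratios multiplied by $\kappa(H)/2$. For Theorem 5.2, one queries with the target $\min\{1,\kappa(H)\phi/2\}$.

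### 5.4 Running time

**Proposition 5.3.** *SplitErase takes amortized time $N^{o(1)}$ per edge update, and hence $|e|N^{o(1)}$ per hyperedge update.*

*Proof.* Put $g(x)=x\log_2(Nx)$, with $g(0)=0$. All component weights lie in $\{0\}\cup[1/N,2N]$. On this set, $g$ is nonnegative and nondecreasing, has slope at most $\Lambda$, and satisfies $g(x+y)\ge g(x)+g(y)+\min\{x,y\}$. Define

$$\Psi=|F|+6\gamma\sum_Cg(\omega(C)).$$

Initially $\Psi=0$, and step 1 raises it by $O(\gamma\Lambda)$. Moving an existing edge into $F$ raises it by at most $1+12\gamma\Lambda/\Gamma\le2$.

Consider a split with $y=\mathrm{sep}_\omega(R)$. Separating the components lowers $\Psi$ by at least $6\gamma y$. At most $2\gamma y$ edges enter $F$, so the net decrease is at least $2\gamma y\ge1$.

Consider an erase with $f=\deg_F(U)$. Theorem 4.4 gives $0<\mathrm{out}(U)+\tau(U)\le2f/\Gamma$. Adding the boundary edges costs at most $2\,\mathrm{out}(U)$. Then at least $(f-\mathrm{out}(U))/2$ edges leave $F$, and only components inside $U$ merge. By (2), their new total weight is $\mu(U)+\mathrm{out}(U)/\Gamma\le14f/\Gamma$. So $\Psi$ changes by at most

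$$-\frac f2+\frac{5f}{\Gamma}+\frac{84\gamma\Lambda f}{\Gamma}\le-\frac f4.$$

The edges to erase are found by listing the vertices of positive weight in $U$. In both moves, the number of unit updates is at most a constant times the decrease of $\Psi$. By Theorem 4.4, the amortized time is at most $N^{o(1)}$ times that decrease. □

## 6 PROOFS

**Proof of Theorem 4.1.** We refine a partition, starting from the single part $V$. An unfinished part $C$ has *cost* $\nu_C(C)|C|^\delta$, and a finished part has cost $\nu_C(C)$. Singletons are finished. We show how to process an unfinished part without increasing the total cost, which gives the stated bound.

Fix $C$ with $|C|\ge2$, work inside $G[C]$, and put $W=\nu_C(C)$, $t=2^{h-1}$ and $k=ht$. For nonempty $X\subseteq C$, let $u_X$ give each vertex of $X$ the weight $W/|X|$, rounded up to a multiple of $\varepsilon$. Since $W\ge\varepsilon|C|$, this value is at most $2W/|X|$.

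*Phase 1: find few cores, or break up the part.* Start with $X_1=C$. In round $i$, apply (T2) to $G[X_i]$ with weight $\nu_C+u_{X_i}$. Pieces with more than $|C|/t$ vertices are the *cores* of round $i$. Let $Y_i$ be their union, and put $\sigma_i=\sum_{j\le i}u_{X_j}|_{Y_j}$.

Compute a maximum flow in $G[C]$ with source capacities $u_C$, sink capacities $\sigma_i$ and edge capacities $4/\delta$. If its value is at least $W/2$, go to Phase 2. Otherwise the source side $P_i$ of a minimum cut satisfies

$$u_C(C\setminus P_i)+\tfrac4\delta\,\mathrm{out}(P_i)+\sigma_i(P_i)<W/2.\tag{6}$$

Sink capacities only grow, so by submodularity $P_i\cap P_{i-1}$ is also a minimum cut. We may therefore assume $P_i\subseteq P_{i-1}$. Set $X_{i+1}=Y_i\cap P_i$. By (6), $|X_{i+1}|<|X_i|/2$. Round $h$ can have no cores, so unless we enter Phase 2, some $X_{i+1}$ with $i\le h$ is empty.

In that case let $P=P_i$. Every vertex of $P$ drops out in some round by lying in a piece that is not a core. Partition $P$ by these pieces, and let $C\setminus P$ be one further part.

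An edge between two parts of $P$ was cut by (T2) in the round in which its first endpoint dropped out. So the parts of $P$ have total weight $O(hW\log^3N)$, and each has at most $|C|/t$ vertices. Their cost is at most an $O(h\log^3N)\,t^{-\delta}\le\delta/4$ fraction of the cost of $C$. By (6), $C\setminus P$ has at most $|C|/2$ vertices and weight at most $(1+\delta/8)W$. Its fraction is at most $(1+\delta/8)2^{-\delta}\le1-\delta/4$. This completes the processing of $C$.

*Phase 2: connect the cores, or find a sparse cut.* There are at most $k$ cores. Decompose the flow into paths and attribute each path to a core, so that a core of round $j$ receives at most $u_{X_j}(v)$ at each of its vertices $v$.

Let $w$ be the power of two in $(W/(16k),W/(8k)]$. Divide the flow of each core into *bundles* of value exactly $w$, splitting paths if needed. Discard the remainders, and discard one bundle if their number is odd. This loses at most $(k+1)w\le W/4$, and leaves an even number $p\le32k$ of bundles.

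Let $\pi_a$ and $\pi'_a$ be the weights describing where bundle $a$ starts and ends, and put $\pi=\sum_a\pi_a$. Then $\pi\le u_C$ and $\pi(C)\ge W/4$. We claim that every $S\subseteq C$ satisfies

$$\sum_a\min\{\pi_a(S),\pi_a(C\setminus S)\}\le2h\,\mathrm{out}(S).\tag{7}$$

First consider this sum with $\pi'_a$ in place of $\pi_a$. The bundles of a core $Y$ of round $j$ contribute at most

$$\min\{u_{X_j}(Y\cap S),u_{X_j}(Y\setminus S)\}\le e(Y\cap S,Y\setminus S).$$

Cores of one round are disjoint, so the total is at most $h\,\mathrm{out}(S)$. Also $\sum_a|\pi_a(S)-\pi'_a(S)|\le(4/\delta)\,\mathrm{out}(S)\le h\,\mathrm{out}(S)$. This proves (7).

Now play the game (T4) on the $p$ bundles. Given a bisection $(I,I^c)$, try to route $\sum_{a\in I}\pi_a$ to $\sum_{a\notin I}\pi_a$ with edge capacities $2h$.

If this fails, a minimum cut gives $S$ with

$$2h\,\mathrm{out}(S)<\min\{\pi(S),\pi(C\setminus S)\}.$$

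Both sides have $\pi$-weight above $w/2$, since otherwise the left side of (7) would equal this minimum. So the side with fewer vertices has $x|C|$ of them, where $x\ge1/(64k)$, and $\mathrm{out}(S)\le xW/h$. Split $C$ along $S$. The cost is multiplied by at most $(1+2x/h)(1-x)^\delta\le1$, and the processing of $C$ is complete.

If the routing succeeds, its paths, with values divided by $w$, define a fractional perfect matching $M'$ between the bundles. Suppose that every routing succeeds. For $S\subseteq C$, let $I_S=\{a:\pi_a(S)>w/2\}$. A path joining a bundle in $I_S$ to a bundle outside it either crosses $S$ or has an end on the minority side of that end's bundle. By (7), $wM'(I_S,I_S^c)\le4h\,\mathrm{out}(S)$.

The game has $O(\log^2p)=O(h^2)$ rounds. Summing over them, and using (T4) and (7), we obtain

$$\min\{\pi(S),\pi(C\setminus S)\}\le w\min\{|I_S|,|I_S^c|\}+2h\,\mathrm{out}(S)\le q_0\,\mathrm{out}(S)\tag{8}$$

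for an integer $q_0$ with $h\le q_0=O(h^3)$.

*Phase 3: finish one cluster.* Use a minimum cut to find $P\subseteq C$ maximizing

$$\nu_C(P)-(8q_0+1)\,\mathrm{out}(P)-8\pi(P),$$

and put $A=C\setminus P$. For $S\subseteq A$, comparing $P$ with $P\cup S$ gives

$$\nu_C(S)+(8q_0+1)\,e(S,P)\le(8q_0+1)\,e(S,A\setminus S)+8\pi(S).$$

If $\pi(S)\le\pi(A\setminus S)$, then (8) gives $\pi(S)\le q_0(e(S,P)+e(S,A\setminus S))$. Hence

$$\nu_A(S)=\nu_C(S)+e(S,P)\le(16q_0+1)\,e(S,A\setminus S).$$

So $A$ is $(16q_0+1)$-linked for $\nu_A$, and we declare it finished.

The maximum is nonnegative, so $\mathrm{out}(P)\le W/(8q_0)$ and $\pi(P)\le W/8$. Thus $\pi(A)\ge W/8$, which gives $|A|\ge|C|/16$. Both $|P|$ and 1 are at most $15|C|/16$. The cost is therefore multiplied by at most $(1+1/(4q_0))(15/16)^\delta\le1$.

*Time.* Processing $C$ takes time $WN^{o(1)}$, because $G[C]$ has at most $W/\varepsilon$ vertices and edges. Every resulting unfinished part has at most $(1-1/(64k))|C|$ vertices. The recursion thus has depth $O(k\log N)=N^{o(1)}$, and the total weight at each depth is at most $|V|^\delta\nu(V)$. □

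**Proof of Lemma 4.2.** Put $\sigma=\nu_0/(4q)$ and $\beta=\varepsilon/(4q)$. Then $\sigma(v)\ge\beta\max\{1,\deg(v)\}$, where degrees refer to the initial graph. Maintain a flow of at most 2 on each live edge, initially zero. Define the *load* of $v$ by

$$\ell(v)=\frac{b(v)-\text{net outflow of }v}{\sigma(v)}.$$

Choose $\eta=\Theta(\beta/\log N)$ sufficiently small, and $\zeta\in[\eta\beta/16,\eta\beta/8]$, both reciprocals of integers.

*Balancing.* Each vertex has a reported load, refreshed whenever it is more than $\eta/8$ from the true load. While some unsaturated arc $u\to v$ has a reported drop of at least $\eta/2$, push $\zeta$ along it. Every push has a true drop of at least $\eta/4$. When pushing stops, every arc with a true drop of at least $\eta$ is saturated.

*If all loads are then at most 2, we stop.* Let $S$ be the $\nu_0$-lighter side of a cut of the current $A$, crossed by $x$ live edges. The flow shows that $b(S)\le2x+\nu_0(S)/(2q)$. Each original edge leaving $S$ is either live or has contributed to $b(S)$, so weak linkedness gives $\nu_0(S)\le q(x+b(S))$. Together these yield $b(S)\le5x$ and $\nu_0(S)\le6qx$. This proves part 1.

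*If some load exceeds 2, we remove a piece.* Put $U_i=\{v:\ell(v)>2-i\eta\}$. Since $\sigma(U_0)\ge\beta$ and $\sigma(A)\le\mathrm{poly}(N)$, some $i<1/\eta$ satisfies $\sigma(U_{i+1})\le(1+\beta/8)\sigma(U_i)$. Take the first such $i$, and let $P=U_i$.

At most $\sigma(P)/8$ live edges join $P$ to $U_{i+1}\setminus P$. All other live edges leaving $P$ carry two units outward. Loads in $P$ exceed 1, so

$$b(P)\ge\sigma(P)+2e_{\rm live}(P,A\setminus P)-4\cdot\frac{\sigma(P)}8=\frac{\sigma(P)}2+2e_{\rm live}(P,A\setminus P).\tag{9}$$

Remove $P$, drop the flow on its edges, and resume balancing. By (9), the removal lowers $b(A)$ by at least $b(P)/2$. Hence $\sum_Pb(P)=O(T)$, and (9) then gives part 2.

*Time.* Initially and whenever we stop, $b(v)\le2\sigma(v)+2\deg(v)$. It grows by at most $\deg(v)+1$ before the next stop, so $|\ell(v)|=O(1/\beta)$ throughout.

Consider the energy $\sum_v\sigma(v)\ell(v)^2$. It starts at $O(T/\beta)$. Each operation, and each live edge cut by a removal, raises it by $O(1/\beta)$. Each push lowers it by at least $\zeta\eta/2-2\zeta^2/\beta\ge\zeta\eta/4$. So there are $TN^{o(1)}$ pushes.

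We keep a list of the eligible arcs, and rescan the arcs at $v$ when its report is refreshed. A refresh requires the numerator of $\ell(v)$ to change by at least $\eta\beta\deg(v)/8$, which pays for the scan. We also keep the vertices sorted by load. Finding and removing $P$ then takes time $\sigma(P)N^{o(1)}$. This proves part 3. □

**Proof of Theorem 4.4.** Let $M_0=\Theta(N)$, with $M_0\ge N$, bound the number of edges, and put $M_j=M_0N^{-j/J}$. Set $G_0=G$. Level $j\in\{0,\dots,J\}$, when present, holds a partition of $G_j$ and its contraction $G_{j+1}$. The present levels form an initial segment. We will show inductively that $G_j$ has at most $M_j$ edges.

At level $j$, let $\nu(v)$ be the least multiple of $\varepsilon$ exceeding the current value of $\mu(v)+\varepsilon\deg(v)$. To *settle* a set $P$, apply Theorem 4.1 to $G_j[P]$ with weight $\nu_P$. Then start Lemma 4.2 on each resulting non-singleton cluster $C$, in the graph $G_j[C]$ with $\nu_0=\nu_C$.

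*Building a level.* Isolated vertices are implicit singleton clusters, created when first touched. Apply Lemma 3.1 to every other component $K$, obtaining $R_K$. Let $R$ be the union of these sets. Then $\mathrm{sep}_\nu(R)=\nu(R)$, and $\nu-\mu$ sums to at most $4\varepsilon M_j$ over these components.

If $\nu(R)\ge8\varepsilon M_j$, then

$$\mathrm{sep}_\mu(R)\ge\nu(R)/2\ge4\varepsilon M_j\quad\text{and}\quad 0<\mathrm{out}(R)\le2\gamma\,\mathrm{sep}_\mu(R).$$

In this case we abandon the build and return $R$. The time spent is $M_jN^{o(1)}\le\mathrm{sep}_\mu(R)N^{o(1)}$. Under the root hypothesis, the vertex containing $z$ carries more than half of $\nu$. Lemma 3.1 then gives the stronger conclusion.

Otherwise the build succeeds. If $\nu(R_K)\ge\nu(K)/\gamma$, settle all of $K$. If not, settle $R_K$ and start Lemma 4.2 on $K\setminus R_K$, in the graph $G_j[K]$ with $\nu_0=\nu$. The weights of these settled sets and the initial values of $b$ sum to $O(\gamma\varepsilon M_j)$. Every piece removed by Lemma 4.2, now or later, is settled.

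*Updating a level.* A weight increase adds one to $b$ at its vertex. An inserted edge is not live, and adds two to $b$ at each end. Deleting a live edge is an operation of Lemma 4.2. Other updates need no repair. These rules preserve, in every non-singleton cluster, the invariant

$$\mu(v)+\varepsilon\deg(v)+\#\{\text{non-live edges at }v\}\le\nu_0(v)+b(v).\tag{10}$$

Thus every cluster $C$ is $11q$-linked for $\mu_C$. It is also connected, because it is linked for a positive weight.

A level *expires* when it is offered more than $\varepsilon M_j$ updates since it was built. It is then discarded together with all higher levels, without processing the last update.

*One lifetime.* Suppose level $j$ processes $T\le\varepsilon M_j$ updates, and put $T'=T+\gamma\varepsilon M_j$. By (10) and Lemma 4.2, the sets $P$ that it settles have $\sum_P\nu_P(P)=O(qT')$. By Theorem 4.1, the clusters created from them have total weight $O(qN^\delta T')$.

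This total, plus $T$, bounds the number of edges that ever join different clusters, counted again each time an endpoint changes cluster. It also bounds the weight moved between vertices of $G_{j+1}$. Clusters are connected and never merge, so each additional cluster can be charged to an internal edge that was deleted or began to cross. Hence $G_{j+1}$ receives $O(qN^\delta T')$ unit updates. It also has at most

$$O(q\gamma N^\delta)\,\varepsilon M_j\le N^{2\delta-2/J}M_j\le M_{j+1}$$

edges, which completes the induction. The lifetime, including the build, takes time $(M_j+T)N^{o(1)}$.

*Check.* Build the missing levels in increasing order. If a build returns a set, return its preimage in $G$. This has the same boundary and the same value of $\mathrm{sep}_\mu$, because clusters are connected. Membership is tested by following cluster pointers. For listing, each cluster keeps a list of its members of positive weight.

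If all levels are present, then $G_{J+1}$ has no edges, since $M_{J+1}<1$. So $\mathrm{sep}_\mu$ vanishes there. Applying Lemma 4.3 at each level gives (a) with $\rho=(1+11q)^{J+1}=\log^{o(1)}N$.

*Total time.* Let $U_j$ count all updates to $G_j$, and put $Z_j=N+U_0+\dots+U_j$. Each successful build of level $j$, except the first, follows a separate expiry of some level $i\le j$. That expiry took more than $\varepsilon M_i\ge\varepsilon M_j$ updates. So level $j$ is successfully built at most $Z_j/(\varepsilon M_j)$ times.

Summing over lifetimes gives $U_{j+1}=O(q\gamma N^\delta)Z_j$, and hence $Z_{j+1}\le N^{2\delta}Z_j$. Apart from abandoned builds, level $j$ takes total time $Z_jN^{o(1)}$. Since $Z_J\le N^{2/J}Z_0$, the sum over all levels is $(N+U_0)N^{o(1)}$. □

**The fractional form of (T4).** This is the argument of [19]. Let $v_a$ initially be the $a$th unit vector of $\mathbb R^p$ minus the uniform vector, and put $\Phi=\sum_a\|v_a\|^2$. Draw a Gaussian vector $\xi$ until the projections $x_a=\langle\xi,v_a\rangle$ satisfy $\sum_ax_a^2\ge\Phi/2$ and $(x_a-x_b)^2=O(\log p)\|v_a-v_b\|^2$ for all $a,b$. Each draw succeeds with constant probability and can be checked.

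Bisect at the median. Since $\sum_ax_a=0$, any fractional perfect matching $M'$ across the bisection has $\sum_{\{a,b\}}M'_{ab}(x_a-x_b)^2\ge\sum_ax_a^2$. Replace each $v_a$ by $\sum_bM'_{ab}(v_a+v_b)/2$. By convexity, $\Phi$ falls by at least $\frac12\sum_{\{a,b\}}M'_{ab}\|v_a-v_b\|^2=\Omega(\Phi/\log p)$.

After $O(\log^2p)$ rounds, $\Phi\le1/(4p^2)$, so every entry of the product of the averaging matrices is at least $1/(2p)$. Starting from unit mass on each element of $I$, at least $|I||I^c|/(2p)$ has therefore crossed to $I^c$. Each round carries at most $M'(I,I^c)/2$ across, which proves (T4). □

## 7 CONCLUSION

We have shown that, in unweighted hypergraphs, the minimum diffusion conductance and local clusters at all scales can be maintained with polylogarithmic loss and subpolynomial amortized update time. In Theorem 5.1, making the algorithm dynamic costs only a factor $\log^{o(1)}N$. The remaining logarithm comes from the static routine (T3), and a better routine of that form would improve both clustering theorems. The best polynomial-time static ratio for conductance is $O(\sqrt{\log N})$ [5].

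Three questions remain open. One is whether the update time can be made polylogarithmic. Another is whether hyperedge weights can be allowed. The last is whether the factor $\kappa(H)$ can be removed from Theorem 5.1 for the usual hypergraph conductance.

## REFERENCES

[1] D. Agassy, D. Dorfman, H. Kaplan. Expander decomposition with fewer inter-cluster edges using a spectral cut player. ICALP 2023.

[2] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[3] R. Andersen, S. Oveis Gharan, Y. Peres, L. Trevisan. Almost optimal local graph clustering using evolving sets. J. ACM, 2016.

[4] S. Arora, R. Ge, A. K. Sinop. Towards a better approximation for sparsest cut? FOCS 2013.

[5] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. J. ACM, 2009.

[6] B. Awerbuch, T. Leighton. A simple local-control approximation algorithm for multicommodity flow. FOCS 1993.

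[7] J. van den Brand et al. Almost-linear time algorithms for decremental graphs: min-cost flow from duality. FOCS 2024.

[8] J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.

[9] M. Chaitanya, S. Dalleiger, L. Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.

[10] L. Chen, G. Goranci, M. Henzinger, R. Peng, T. Saranurak. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. FOCS 2020.

[11] J. Chuzhoy. On vertex sparsifiers with Steiner nodes. STOC 2012.

[12] K. Fountoulakis, P. Li, S. Yang. Local hyper-flow diffusion. NeurIPS 2021.

[13] G. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. SIAM J. Comput., 1985.

[14] G. Goranci, M. Henzinger, P. Kiss, A. Momeni, G. Zöcklein. Dynamic hierarchical $j$-tree decomposition and its applications. arXiv:2601.09139, 2026.

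[15] G. Goranci, H. Räcke, T. Saranurak, Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. SODA 2021.

[16] J. Holm, K. de Lichtenberg, M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. J. ACM, 2001.

[17] R. Kamal, A. Bagchi. A Lovász-Simonovits theorem for hypergraphs with application to local clustering. Proc. ACM Manag. Data 2(4), Article 190, 2024.

[18] R. Kamal, A. Bagchi. A Cheeger inequality for hypergraphs and its applications. arXiv:2609.16286, 2026.

[19] R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. J. ACM, 2009.

[20] S. Laenen, H. Sun. Dynamic spectral clustering with provable approximation guarantee. arXiv:2406.03152, 2024.

[21] J. Li, S. Rao, D. Wang. Congestion-approximators from the bottom up. SODA 2025.

[22] T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.

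[23] S. Sawlani, J. Wang. Near-optimal fully dynamic densest subgraph. STOC 2020.

[24] D. Sleator, R. Tarjan. A data structure for dynamic trees. J. Comput. Syst. Sci., 1983.

[25] Y. Takai, A. Miyauchi, M. Ikeda, Y. Yoshida. Hypergraph clustering based on PageRank. KDD 2020.

[26] H. Zhang, P. Lofgren, A. Goel. Approximate personalized PageRank on dynamic graphs. KDD 2016.
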